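# An Elementary Convergence Proof for the Dual Newton Method for Inverse Quadratic Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two convergence theorems of Bai, Chu and Sun. Accumulation points of their dual Newton method solve the dual problem. The iterates are bounded when the prescribed eigenvalue matrix is nonsingular, which is their standing assumption. If constraint nondegeneracy holds at an accumulation point, the whole sequence converges to it quadratically. The local analysis rests on one Lyapunov equation and quotes no semismoothness theory.

## Outline

- Introduction
- Main Problem
- Our Approach
- Main Result

The algorithm is unchanged, so no new numerical experiments are reported.

## Introduction

How much must one know about the projection onto the positive semidefinite cone to prove that Newton's method converges?

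Let $\mathcal S^n$ be the space of real symmetric matrices with the Frobenius inner product and norm. The projection $\Pi(A)=A_+$ replaces each eigenvalue $\sigma$ of $A$ by $\sigma_+=\max\{\sigma,0\}$. With $A_-:=(-A)_+$ we have
$$A=A_+-A_-,\qquad |A|=A_++A_-,\qquad A_+A_-=0,\qquad |A|^2=A^2 .$$

For the method of [Bai–Chu–Sun'06, '07], little more than these identities is needed. Differentiating the last one at nonsingular matrices leads to three inequalities. Near a nondegenerate solution, they show in turn that the Newton system is positive definite, that the Newton step has quadratic error, and that the line search accepts the full step.

Besides linear algebra and calculus, we use two textbook facts.

- The projection $\Pi_\Omega$ onto a closed convex cone $\Omega$ is nonexpansive, and it is the gradient of the convex function $\frac12\|\Pi_\Omega(\cdot)\|^2$ [Moreau'65].
- In exact arithmetic, the conjugate gradient (CG) method solves a symmetric positive definite system in finitely many steps.

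## Main Problem

The data are a matrix $\Lambda\in\mathbb R^{k\times k}$ of measured eigenvalues, a matrix $X\in\mathbb R^{n\times k}$ of eigenvectors with rank $k$, estimates $M_a,C_a,K_a\in\mathcal S^n$, and weights $c_1,c_2>0$. The inverse quadratic eigenvalue problem (IQEP) is
$$\begin{aligned}\min\quad&\frac{c_1}2\|M-M_a\|^2+\frac{c_2}2\|C-C_a\|^2+\frac12\|K-K_a\|^2\\ \text{s.t.}\quad&MX\Lambda^2+CX\Lambda+KX=0,\\ &(M,C,K)\in\Omega:=\mathcal S^n_+\times\mathcal S^n\times\mathcal S^n_+ .\end{aligned}$$
Feasibility with $M\succ0$ is due to [Chu–Kuo–Lin'04]. The block diagonal form usually imposed on $\Lambda$ will not be needed.

## Our Approach

We keep the formulation of [Bai–Chu–Sun'06]. Factor
$$X=Q\widehat X,\qquad \widehat X=\begin{bmatrix}R\\0\end{bmatrix},$$
with $Q$ orthogonal and $R$ nonsingular, and put $S:=R\Lambda R^{-1}$. Replace $(M,C,K)$ by $(\sqrt{c_1}\,Q^TMQ,\ \sqrt{c_2}\,Q^TCQ,\ Q^TKQ)$, and transform the estimates in the same way. The equality constraint now reads
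$$c_1^{-1/2}M\widehat X\Lambda^2+c_2^{-1/2}C\widehat X\Lambda+K\widehat X=0. \tag{1}$$

**Theorem 1** [Bai–Chu–Sun'06]. Equation (1) has a symmetric solution with $M\succ0$ and $K\succ0$ exactly when $\det\Lambda\ne0$.

*Proof.* The matrix $T:=\operatorname{diag}(S,I_{n-k})$ satisfies $T\widehat X=\widehat X\Lambda$. Since $T^2-(T+T^T)T+T^TT=0$, the triple
$$\hat x:=\big(\sqrt{c_1}\,I,\ -\sqrt{c_2}\,(T+T^T),\ T^TT\big)$$
solves (1). If $\det\Lambda\neq0$, then $T^TT\succ0$. Conversely, if $\Lambda v=0$ with $v\ne0$, then (1) gives $K\widehat Xv=0$, so $K$ is singular. ∎

The triple $\hat x$ comes from the classical factored pencil $(\lambda I-T^T)(\lambda I-T)$; see [Gohberg–Lancaster–Rodman'82].

Let the subscripts 1 and 2 denote the upper left $k\times k$ block and the upper right $k\times(n-k)$ block. For $x=(M,C,K)$ set
$$\begin{aligned}\mathcal H x&:=c_1^{-1/2}(\Lambda^2)^TR^TM_1R+c_2^{-1/2}\Lambda^TR^TC_1R+R^TK_1R,\\ \mathcal G x&:=c_1^{-1/2}(S^2)^TM_2+c_2^{-1/2}S^TC_2+K_2 .\end{aligned}$$
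Up to transposition and invertible factors, these are the two block rows of (1). Hence (1) is equivalent to $\mathcal Ax=0$, where
$$\mathcal A:=(\mathcal H,\mathcal G):(\mathcal S^n)^3\to\mathcal Y:=\operatorname{Range}(\mathcal H)\times\mathbb R^{k\times(n-k)} .$$
The block $K_2$ is free and does not enter $\mathcal H$. So $\mathcal A$ is onto, and $\mathcal A^*$ is injective.

Write $x_a:=(M_a,C_a,K_a)$. The dual problem is to minimize, over $y=(Y,Z)\in\mathcal Y$, the convex function
$$\theta(y):=\tfrac12\|\Pi_\Omega(x_a+\mathcal A^*y)\|^2-\tfrac12\|x_a\|^2,$$
where $\Pi_\Omega(M,C,K)=(M_+,C,K_+)$. Its gradient
$$F(y)=\mathcal A\,\Pi_\Omega(x_a+\mathcal A^*y)$$
is Lipschitz with constant $L:=\max\{1,\|\mathcal A\|^2\}$. Therefore
$$\theta(y+h)\le\theta(y)+\langle F(y),h\rangle+\tfrac L2\|h\|^2. \tag{2}$$

Newton's method for $F(y)=0$ uses the generalized Jacobian $\partial$ of [Clarke'83]. At a given point, this is the convex hull of all limits of derivatives along sequences of differentiability points tending to it.

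The established convergence argument for such methods, as in [H. Qi–Sun'06], combines the following results.

- Conjugate duality bounds the level sets of $\theta$ [Rockafellar'74].
- The map $\Pi$ is strongly semismooth [Sun–J. Sun'02]. For general spectral operators, see [Ding–Sun–J. Sun–Toh'20].
- The structure of $\partial\Pi$ at singular matrices [Pang–Sun–J. Sun'03] and its upper semicontinuity give invertibility of the Newton systems.
- Semismooth Newton theory gives the local rate [L. Qi–J. Sun'93].
- A theorem on functions with semismooth gradient gives the unit step [Facchinei'95].

We invoke none of these. A direct estimate replaces the first, and the lemma below lets us dispense with the others. The following ideas are borrowed.

- Differentiating $|B|^2=B^2$ is a device of [Sun–J. Sun'02], and formula (4) is Löwner's. Sylvester equations are used for $\Pi$ at nonsingular base points in [Busseti–Moursi–Boyd'18] and [Kang–Jiang–Yang'26].
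- Bounding an eigenvector by its residual, as in the proof of (b), is in the manner of [Davis–Kahan'70].
- [Wachsmuth'25] reduces the unit step to the error of the trapezoidal rule, which he estimates through directional derivatives. His analysis treats a strongly convex dual and takes semismoothness as a hypothesis.
- The line search estimate in Theorem 2 is the usual Armijo argument.

The contribution here is the proof of the lemma. Part (b) is the strong semismoothness estimate, obtained entry by entry with an explicit global constant. Part (c) is the trapezoidal error, and it follows because its gradient is the quantity in (b).

We first compute $\Pi'$. If $Bu=0$ for a unit vector $u$, then $\Pi(B+tuu^T)=B_++t_+uu^T$, so $\Pi$ is not differentiable at $B$. If $B$ is nonsingular, then $\Pi(B)=\frac12\big(B+(B^2)^{1/2}\big)$ is smooth near $B$. In that case put $W=\Pi'(B)$. Differentiating $(2B_+-B)^2=B^2$ in the direction $H$ gives
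$$|B|\,(WH)+(WH)\,|B|=B_+H+HB_+ . \tag{3}$$
Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $B$ with eigenvalues $b_1,\dots,b_n$, and write $H_{il}:=u_i^THu_l$. Then (3) says
$$(WH)_{il}=U_{il}H_{il},\qquad U_{il}:=\frac{(b_i)_++(b_l)_+}{|b_i|+|b_l|}\in[0,1]. \tag{4}$$
These derivatives are bounded and nonsingular matrices are dense, so $\partial\Pi$ is nonempty everywhere.

**Lemma.** Let $A,B\in\mathcal S^n$, $W\in\partial\Pi(B)$ and $\varepsilon:=\|B-A\|$. Let $g>0$ be such that every nonzero eigenvalue of $A$ has modulus at least $g$. Then:

(a) $W$ is self-adjoint, $0\preceq W\preceq I$, and $\|B_+H\|^2\le2\|B\|^2\langle H,WH\rangle$ for all $H\in\mathcal S^n$.

(b) $\|WA-A_+\|\le4n\varepsilon^2/g$. In particular, taking $A=B$ gives $WB=B_+$.

(c) $|\langle B_+,A\rangle-\langle A_+,B\rangle|\le4n\varepsilon^3/g$.

*Proof.* For fixed $A$ and $g$, assertion (a) and the inequality in (b) are preserved under limits in $(B,W)$ and under convex combinations in $W$. To prove them, we may therefore assume that $B$ is nonsingular and $W=\Pi'(B)$.

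(a) The first two claims follow from (4). Since $(b_i)_+\le2\|B\|U_{il}$ and $(b_i)_+\le\|B\|$,
$$\|B_+H\|^2=\sum_{i,l}(b_i)_+^2H_{il}^2\le2\|B\|^2\sum_{i,l}U_{il}H_{il}^2=2\|B\|^2\langle H,WH\rangle .$$

(b) Put $E:=WA-A_+$. It suffices to show $|E_{il}|\le4\varepsilon^2/g$ for all $i,l$. By (3) with $H=A$,
$$|B|E+E|B|=N+N^T,\qquad N:=-B_+A_--A_+B_-=(B_+-A_+)(B_--A_-).$$
Nonexpansiveness gives $\|N\|\le\varepsilon^2$. Thus $(|b_i|+|b_l|)\,|E_{il}|\le2\varepsilon^2$, which settles the case $|b_i|+|b_l|\ge g/2$.

In the remaining case $|b_i|,|b_l|<g/2$. Every eigenvalue $\sigma$ of $A$, zero or not, then satisfies
$$|\sigma|\le2|\sigma-b_i|\qquad\text{and}\qquad|U_{il}\sigma-\sigma_+|\le|\sigma|\le\sigma^2/g .$$
The first inequality gives $\|Au_i\|\le2\|(A-b_iI)u_i\|=2\|(A-B)u_i\|\le2\varepsilon$. Likewise $\|Au_l\|\le2\varepsilon$. The second inequality, with Cauchy–Schwarz in an eigenbasis of $A$, gives
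$$|E_{il}|=|u_i^T(U_{il}A-A_+)u_l|\le\|Au_i\|\,\|Au_l\|/g\le4\varepsilon^2/g .$$

(c) By continuity we may assume that $B$ is nonsingular. Put $B_t:=A+t(B-A)$. Then $\det B_t$ is a nonzero polynomial in $t$. The continuous function
$$\psi(t):=\langle(B_t)_+,A\rangle-\langle A_+,B_t\rangle$$
vanishes at $0$. Except at the finitely many roots of $\det B_t$, self-adjointness gives
$$\psi'(t)=\langle\Pi'(B_t)A-A_+,\ B-A\rangle .$$
By (b), this has modulus at most $4n\varepsilon^3/g$ for $t\in[0,1]$. The same bound follows for $|\psi(1)|$. ∎

We now return to the IQEP. Since $\Pi_\Omega$ acts blockwise, each element of $\partial\Pi_\Omega(M,C,K)$ is block diagonal. Its first block lies in $\partial\Pi(M)$, its second is the identity, and its third lies in $\partial\Pi(K)$.

**(Newton's method of [Bai–Chu–Sun'06])**

**[Step 0.]** Choose $y^0\in\mathcal Y$, $\eta\in(0,1)$ and $\rho,\delta\in(0,1/2)$. Put $j:=0$.

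**[Step 1.]** Put $z^j:=x_a+\mathcal A^*y^j$, $F_j:=F(y^j)$ and $\eta_j:=\min\{\eta,\|F_j\|\}$. Take any $W_j\in\partial\Pi_\Omega(z^j)$ and form $V_j:=\mathcal AW_j\mathcal A^*$. Run CG on $V_jd=-F_j$ to obtain $d^j\in\mathcal Y$ with
$$\|F_j+V_jd^j\|\le\eta_j\|F_j\|, \tag{5}$$
$$\langle F_j,d^j\rangle\le-\eta_j\|d^j\|^2. \tag{6}$$
If CG cannot achieve this, use $d^j:=-F_j$. When $F_j=0$, it is understood that $d^j=0$.

**[Step 2.]** Let $t_j$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ with
$$\theta(y^j+td^j)-\theta(y^j)\le\delta t\langle F_j,d^j\rangle, \tag{7}$$
and put $y^{j+1}:=y^j+t_jd^j$.

**[Step 3.]** Increase $j$ by one and repeat from Step 1.

## Main Result

Throughout, $x^j:=\Pi_\Omega(z^j)$.

**Theorem 2.** The algorithm is well defined and produces an infinite sequence $\{y^j\}\subset\mathcal Y$. Moreover $F(y^j)\to0$, and every accumulation point solves the dual problem. If $\det\Lambda\ne0$, the sequence is bounded.

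*Proof.* Suppose $F_j\ne0$. Either choice of $d^j$ satisfies (6) and
$$(1-\eta)\|F_j\|\le L\|d^j\| .$$
For the CG direction this follows from (5) and $\|V_j\|\le L$. For $d^j=-F_j$ it follows from $\eta_j<1\le L$.

For $0<t\le\eta_j/L$, inequalities (2) and (6) give
$$\theta(y^j+td^j)-\theta(y^j)\le t\langle F_j,d^j\rangle+\tfrac12t\eta_j\|d^j\|^2\le\tfrac12t\langle F_j,d^j\rangle,$$
which implies (7). So $t_j$ exists and $t_j\ge\rho\eta_j/L$. Using $\|F_j\|\ge\eta_j$, we obtain
$$\theta(y^j)-\theta(y^{j+1})\ge\delta t_j\eta_j\|d^j\|^2\ge\delta\rho(1-\eta)^2L^{-3}\eta_j^4 .$$
This also holds when $F_j=0$. As $\theta$ is bounded below, $\eta_j\to0$, and hence $F_j\to0$. Every accumulation point is thus a zero of $F$, and so minimizes the convex function $\theta$.

Now let $\det\Lambda\ne0$. By Theorem 1, $\Omega$ contains a closed ball of some radius $r>0$ about a point $\hat x$ with $\mathcal A\hat x=0$. The triple $w^j:=x^j-z^j$ has positive semidefinite outer blocks and zero middle block. Hence $\langle v,w^j\rangle\ge0$ for all $v\in\Omega$. Minimizing over $v$ in the ball gives
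$$r\|w^j\|\le\langle\hat x,w^j\rangle=\langle\hat x,\,x^j-x_a\rangle .$$
Since $\theta(y^j)\le\theta(y^0)$, the $x^j$ are bounded. Hence so are the $w^j$, and so are $\mathcal A^*y^j=x^j-w^j-x_a$. As $\mathcal A^*$ is injective, $\{y^j\}$ is bounded. ∎

For $M\succeq0$, the lineality space of the tangent cone of $\mathcal S^n_+$ at $M$ is
$$\mathcal L(M)=\{D\in\mathcal S^n:\ PDP=0\},$$
where $P$ is the orthogonal projector onto $\ker M$. A feasible triple $(\overline M,\overline C,\overline K)$ satisfies *constraint nondegeneracy* if
$$\mathcal A\big(\mathcal L(\overline M)\times\mathcal S^n\times\mathcal L(\overline K)\big)=\mathcal Y. \tag{8}$$

**Theorem 3.** Suppose that $\{y^j\}$ accumulates at $\bar y$, and put $\bar z:=x_a+\mathcal A^*\bar y$. If (8) holds at $\bar x=(\overline M,\overline C,\overline K):=\Pi_\Omega(\bar z)$, then $y^j\to\bar y$ and
$$\|y^{j+1}-\bar y\|=O(\|y^j-\bar y\|^2).$$

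*Proof.* By Theorem 2, $\mathcal A\bar x=F(\bar y)=0$.

*The Newton system is positive definite.* For $x=(M,C,K)$ define a quadratic form on $\mathcal Y$ by
$$q_x(h):=\|MH_M\|^2+\|H_C\|^2+\|KH_K\|^2,\qquad(H_M,H_C,H_K):=\mathcal A^*h .$$
Suppose $q_{\bar x}(h)=0$. Then $\overline MH_M=0$, so $H_M=PH_MP$ for the projector $P$ onto $\ker\overline M$. Hence $H_M\perp\mathcal L(\overline M)$. Likewise $H_K\perp\mathcal L(\overline K)$, and $H_C=0$. By (8), $h$ is orthogonal to $\mathcal Y$, so $h=0$.

Thus $q_{\bar x}$ is positive definite. By continuity, $q_x$ is uniformly positive definite for $x$ near $\bar x$. Part (a) of the Lemma gives
$$q_{x^j}(h)\le(1+2\|z^j\|^2)\,\langle h,V_jh\rangle .$$
So there is $\mu>0$ such that $V_j\succeq\mu I$ whenever $y^j$ is close enough to $\bar y$.

Consider such an iterate, drop the index $j$, and put $e:=y-\bar y$. If $e=0$, the sequence stays at $\bar y$, so assume $e\ne0$. The constants below do not depend on $j$ or on the choices of $W$ and $d$.

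We have $z-\bar z=\mathcal A^*e$, $Wz=x$, $\|x\|^2=\langle x,z\rangle$ and $\|\bar x\|^2=\langle\bar x,\bar z\rangle$. Apply (b) and (c) to the outer blocks, with $A$ taken from $\bar z$ and $B$ from $z$. The middle block contributes zero to both errors. Since $\mathcal A\bar x=0$, we get
$$F(y)-Ve=\mathcal A(W\bar z-\bar x)=O(\|e\|^2) \tag{9}$$
and
$$\begin{aligned}2\big(\theta(y)-\theta(\bar y)\big)-\langle F(y),e\rangle&=\langle x,z\rangle-\langle\bar x,\bar z\rangle-\langle x+\bar x,\,z-\bar z\rangle\\&=\langle x,\bar z\rangle-\langle\bar x,z\rangle=O(\|e\|^3).\end{aligned} \tag{10}$$

*The Newton step has quadratic error.* Since $V\succ0$, CG achieves (5). Any $d$ satisfying (5) has $\|F(y)+Vd\|\le\|F(y)\|^2\le L^2\|e\|^2$. Subtracting (9) gives $V(e+d)=O(\|e\|^2)$, and so
$$e+d=O(\|e\|^2). \tag{11}$$
By (11) and (9),
$$\langle F(y),d\rangle=-\langle F(y),e\rangle+O(\|e\|^3)\le-\mu\|e\|^2+O(\|e\|^3). \tag{12}$$
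The right side of (6) has modulus at most $\|F(y)\|\,\|d\|^2=O(\|e\|^3)$. Hence (6) holds for small $e$, and the CG direction is used.

*The full step is accepted.* By (2) at $\bar y$ and (11), $\theta(y+d)-\theta(\bar y)\le O(\|e\|^4)$. By (10) and (12), $\theta(\bar y)-\theta(y)=\frac12\langle F(y),d\rangle+O(\|e\|^3)$. Adding these,
$$\theta(y+d)-\theta(y)-\delta\langle F(y),d\rangle\le\big(\tfrac12-\delta\big)\langle F(y),d\rangle+O(\|e\|^3).$$
By (12) and $\delta<1/2$, the right side is negative for small $e$. So (7) holds with $t=1$.

By (11), there are therefore $c,r_0>0$ such that $\|y^j-\bar y\|\le r_0$ implies
$$\|y^{j+1}-\bar y\|\le c\|y^j-\bar y\|^2\le\tfrac12\|y^j-\bar y\| .$$
Some iterate lies within $r_0$ of the accumulation point $\bar y$. By induction, the estimate holds from that iterate on. ∎

**Remark.** For singular $\Lambda$, [Bai–Chu–Sun'06] first reduces the IQEP to a strictly feasible problem. The proofs above cover this case in the same way.

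Let the columns of $J$ be an orthonormal basis of the orthogonal complement of $\ker T=\widehat X\ker\Lambda$. By the proof of Theorem 1, every feasible $K$ vanishes on $\ker T$. Thus $K=JK'J^T$ with $K'\succeq0$, and $\|K-K_a\|^2$ differs from $\|K'-J^TK_aJ\|^2$ by a constant. In the variables $(M,C,K')$, the point $\hat x$ is strictly feasible because $J^TT^TTJ\succ0$.

The proofs of Theorems 2 and 3 do not depend on the block sizes. Of the constraint, they use only that $\mathcal A$ is linear and onto and, for boundedness, that a strictly feasible point exists. Both theorems, including boundedness, therefore hold for the reduced problem, with $\mathcal Y$ the range of its constraint map. Boundedness is not asserted for the unreduced singular problem.
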